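# Minimax-Optimal Bandit Task Assignment without Known Bounds on Processing Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit *bandit task assignment*, introduced by Ito et al. (NeurIPS 2023). A player schedules $N$ tasks under a combinatorial constraint that allows at most $M$ to run at once. Rewards are random, and so are processing times, which lie in $[C_\mathrm{l},C_\mathrm{u}]$. With $G=C_\mathrm{u}NM/C_\mathrm{l}^2$, the best known gap-free regret bound is $O(\sqrt{GT\ln T}+C_\mathrm{u}G\ln T)$, and it requires knowledge of $C_\mathrm{l}$, $C_\mathrm{u}$ and the horizon $T$. We give an algorithm that knows none of these and has regret $O(\sqrt{GT})$. This determines the minimax regret up to a universal constant. For a suboptimality gap $\Delta$, the same algorithm improves the gap-dependent bound from $O((1/\Delta+C_\mathrm{u})G\ln T)$ to $O((1/\Delta+C_\mathrm{l})G\ln T)$. If $C_\mathrm{l}$ alone is supplied, the regret is $O(\frac{G}{\Delta}\ln(1+\Delta\sqrt{T/G}))$, with no additive term. We prove that this rate is optimal when $C_\mathrm{l}=1$, and for small gaps whenever $C_\mathrm{l}<C_\mathrm{u}$.

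## 1 Introduction

In bandit task assignment [11], a player repeatedly decides which tasks to start. A started task occupies its resources for a random number of rounds and reveals its reward when it finishes. The tasks running at any moment must form a feasible set. Examples include a matching of workers to jobs, a collection of jobs that fits on a server, and an independent set of a matroid. Unit processing times give stochastic combinatorial semi-bandits [15], and allowing one task at a time gives budget-constrained bandits [10].

Two features make the problem harder than these special cases suggest. First, the value of a task is a ratio of means, and its denominator may be governed by rare long executions. Second, changing the set of tasks may force the player to wait for the running ones, at a cost of up to $C_\mathrm{u}M/C_\mathrm{l}$ per change.

Write $G=C_\mathrm{u}NM/C_\mathrm{l}^2$. The main theorem of Ito et al. [11, Theorem 4.1] gives a phased upper-confidence-bound algorithm with

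$$R_T=O\big((1/\Delta+C_\mathrm{u})\,G\ln T\big)\quad\text{and}\quad R_T=O\big(\sqrt{GT\ln T}+C_\mathrm{u}G\ln T\big).\tag{1}$$

Their lower bound is $\Omega(\min\{\sqrt{GT},MT/C_\mathrm{l}\})$. The two are separated by a logarithmic factor for long horizons, and by polynomial factors for moderate ones. Their algorithm also needs $C_\mathrm{l}$ and $C_\mathrm{u}$. They leave the removal of this requirement open, and suggest that it calls for a change of model, such as allowing tasks to be aborted.

### 1.1 Contribution

We close the gap to the lower bound and remove the prior knowledge, in the original model. Define

$$\Phi(x)=\frac{G}{x}\ln\Big(1+x\sqrt{T/G}\Big)\qquad(x>0).$$

This function is decreasing and is at most $\sqrt{GT}$. Up to universal constants, the bounds compare as follows.

| | Must know | Gap-free | Gap-dependent |
|---|---|---|---|
| Ito et al. [11] | $T,C_\mathrm{l},C_\mathrm{u}$ | $\sqrt{GT\ln T}+C_\mathrm{u}G\ln T$ | $(1/\Delta+C_\mathrm{u})G\ln T$ |
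| Theorem 4.1(a) | none of these | $\sqrt{GT}$ | $\Phi(\min\{\Delta,1/C_\mathrm{l}\})$ |
| Theorem 4.1(b) | $C_\mathrm{l}$ | $\sqrt{GT}$ | $\Phi(\Delta)$ |

The gain can be polynomial. The gap-free bound in (1) improves on the trivial bound $MT/C_\mathrm{l}$ only once $T\gtrsim C_\mathrm{u}^2N\ln T/C_\mathrm{l}$. Ours does so once $T\gtrsim C_\mathrm{u}N/M$, which is the correct threshold.

The algorithm has three ingredients. The first is a self-normalized index for the reward rate, which contains no range parameter and needs no initialization phase. The second is a rule for ending phases. A doubling rule alone may pay for a change of set once per task, which costs $C_\mathrm{u}NM/C_\mathrm{l}$ and is too much. We therefore also keep a phase going until the accumulated decrease of its indices has paid for the waiting time *actually observed* at its start. The third is a short schedule of probes, which replaces knowledge of $C_\mathrm{l}$.

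**Summary of contributions.** (i) For $N\ge2M$ and $T$ at least a constant multiple of $C_\mathrm{u}$, the minimax regret is $\Theta(\min\{\sqrt{GT},MT/C_\mathrm{l}\})$. (ii) This rate is attained without knowing $T$, $C_\mathrm{l}$ or $C_\mathrm{u}$, using $O(N\ln(2T))$ calls to a linear optimization oracle. (iii) Given $C_\mathrm{l}$, the additive term disappears from the gap-dependent bound as well, and we prove a matching lower bound under the conditions of Theorem 4.6(b). (iv) The bound $\Phi(\Delta)$ is not attainable in general without knowing $C_\mathrm{l}$.

## 2 Problem Setup

We use the model of [11], written in terms of sets. The player knows a family $\mathcal A\subseteq2^{[N]}$ that is closed under taking subsets. Let $M=\max_{A\in\mathcal A}|A|\ge1$.

The vectors $((r_{ti},c_{ti}))_{i\in[N]}$ are i.i.d. over rounds $t$, with $r_{ti}\in[0,1]$ and $c_{ti}\in\{C_\mathrm{l},\dots,C_\mathrm{u}\}$ for integers $1\le C_\mathrm{l}\le C_\mathrm{u}$. Dependence within a round is arbitrary. If task $i$ is started in round $t$, it runs in rounds $t,\dots,t+c_{ti}-1$, and $(r_{ti},c_{ti})$ is revealed at the beginning of round $t+c_{ti}$. A running task cannot be aborted or started again. The set $B_t$ of tasks running in round $t$ must belong to $\mathcal A$.

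The player has a deterministic oracle that maximizes any positive linear weight over $\mathcal A$. One call gives $M$. The regret $R_T$ is the expected total reward of the tasks started by round $T$ under the best non-anticipating policy, minus the same quantity for the player.

Let $\bar r_i$ and $\bar c_i$ be the means of $r_{ti}$ and $c_{ti}$. Put

$$q_i=\bar r_i/\bar c_i\le1/C_\mathrm{l},\qquad q(A)=\sum_{i\in A}q_i,\qquad q^*=\max_{A\in\mathcal A}q(A).$$

We assume $q^*>0$, since otherwise $R_T=0$. The following is a two-sided form of [11, Proposition 2.2].

**Proposition 2.1.** *Let $L=\sum_{t\le T}(q^*-q(B_t))$. Every policy satisfies $|R_T-\mathbf E[L]|\le C_\mathrm{u}M/C_\mathrm{l}$.*

We write $V=C_\mathrm{u}/C_\mathrm{l}^2$, so that $G=VNM$. We also write $v_i=\mathbf E[c_{ti}^2]/\bar c_i^{\,3}\le V$ and $y_+=\max\{y,0\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal unless stated otherwise. Omitted proofs are in the appendix.

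## 3 Algorithm

**Index.** Let $\rho_{i,n}$, $\tau_{i,n}$ and $\chi_{i,n}$ be the sums of the rewards, the processing times and the squared processing times of the first $n\ge1$ executions of task $i$. For $H>0$ define

$$u_{i,n}(H)=\frac{\rho_{i,n}+\sqrt{n\beta}}{\big(\tau_{i,n}-\sqrt{\chi_{i,n}\beta}\,\big)_+}\in(0,\infty],\qquad\text{where }\beta=32\ln\Big(1+\frac{H}{\tau_{i,n}}\Big).$$

This is nondecreasing in $H$. The confidence level follows MOSS [1], with processing time in place of the number of samples. Let $\Lambda_i(x,H)=\inf\{\tau_{i,n}:u_{i,n}(H)\le q_i+x\}$.

**Lemma 3.1.** *Let $H>0$.*

*(a) For every $x>0$, $\ \Pr[\inf_nu_{i,n}(H)<q_i-x]=O\big(V^2/(H^2x^4)\big)$.*

*(b) For $0<x\le2/C_\mathrm{l}$ and every $z>0$,*

$$\mathbf E[\Lambda_i(x,H)]=O\left(\frac{v_i+C_\mathrm{u}x^2}{x^2}\Big(1+\ln\Big(1+\frac Hz\Big)\Big)+\frac{\sqrt{V(z-1)_+}}{x}\right).$$

*Epoch* $e=0,1,\dots$ consists of rounds $2^e,\dots,2^{e+1}-1$. It uses $H_e=M2^e/N$ and a cap $Q_e\in(0,2/C_\mathrm{l}]$, specified in Algorithm 1. Let $z_i(t)$ be the number of rounds before $t$ in which task $i$ was running. The $n$-th execution of $i$ is complete at the beginning of round $t$ exactly when $\tau_{i,n}\le z_i(t)$. In epoch $e$, the index of task $i$ is

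$$U_i(t)=\min\Big\{Q_e,\ \min_{n:\,\tau_{i,n}\le z_i(t)}u_{i,n}(H_e)\Big\},$$

where an empty inner minimum is $\infty$. The index is positive, and it is nonincreasing within an epoch.

**Phases.** Phase $s$ first waits until no task is in progress, which takes $w_s\in[0,C_\mathrm{u}]$ rounds. In the round $t_s$ thus reached, it chooses $A_s\in\arg\max_{A\in\mathcal A}\sum_{i\in A}U_i(t_s)$. This is a maximal member of $\mathcal A$, because the indices are positive.

In each *working round* $t\ge t_s$, the phase starts every task of $A_s$ that is not in progress, so $B_t=A_s$. Let

$$g_t=\sum_{i\in A_s}\big(U_i(t_s)-U_i(t)\big)\in[0,MQ_e].$$

The phase ends after the first working round $t$ for which both

$$t-t_s+1\ge\min_{i\in A_s}z_i(t_s)\qquad\text{and}\qquad\sum_{t'=t_s}^{t}g_{t'}\ge MQ_ew_s.\tag{2}$$

**Probes.** Define sets $F_1,F_2,\dots$ by $F_k\in\arg\max_{A\in\mathcal A}\sum_{i\in A}2^{-m_i(k-1)}$, where $m_i(k)=|\{j\le k:i\in F_j\}|$. This sequence does not depend on the observations. Let $\check C$ and $\hat C$ be the smallest and largest processing times observed so far, with $\hat C=1$ initially.

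> **Algorithm 1.** Input: $\mathcal A$ with its oracle, and optionally $C_\mathrm{l}$. Set $k=0$.
>
> In each epoch $e$, do the following. When the epoch ends, abandon the current step. All observations and the counter $k$ are kept.
>
> 1. Wait until no task is in progress.
> 2. If $C_\mathrm{l}$ is given, set $Q_e=1/C_\mathrm{l}$. Otherwise:
>    - While $k<8N\ln\big(1+\sqrt{2^e/(\hat CNM)}\big)$: increase $k$ by one, start the tasks of $F_k$, and wait until all of them finish.
>    - Set $Q_e=2/\check C$.
> 3. Run phases one after another, ending each by (2).

The analysis considers only rounds $1,\dots,T$, so sums over epochs range over $2^e\le T$. Let $l_s$ be the number of working rounds of phase $s$. A phase is *complete* if it is ended by (2). Each epoch has at most one incomplete phase.

**Lemma 3.2.** *(a) For every phase $s$ of epoch $e$, at least one of the following holds: $z_i(t)\le2z_i(t_s)$ for all $i\in A_s$ and all working rounds $t$ of the phase; or the sum of $g_t$ over these rounds is at most $2MQ_ew_s$.*

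*(b) For the complete phases $s$ of any one epoch, there are numbers $d_s\in[0,M]$ with $Mw_s\le l_sd_s$ and $\sum_sd_s\le N$.*

*(c) The algorithm makes $O(N\ln(2T))$ oracle calls.*

The algorithm stores the partial sums $\rho_{i,n},\tau_{i,n},\chi_{i,n}$ and recomputes the running minima once per epoch. Apart from oracle calls, it uses $O(N)$ amortized operations per round.

## 4 Regret Analysis

Fix an optimal set $A^*$ that is maximal in $\mathcal A$. As in [11], define

$$\Delta_A=q^*-q(A),\qquad\Delta_i=\min\{\Delta_A:i\in A\in\mathcal A,\ \Delta_A>0\},\qquad\Delta=\min_{i\notin A^*}\Delta_i .$$

Here an empty minimum is read as $q^*$, so $0<\Delta\le q^*\le M/C_\mathrm{l}$. A suboptimal maximal set contains a task outside $A^*$, so its gap is at least $\Delta$.

**Theorem 4.1.** *For every instance and every $T\ge C_\mathrm{u}$, Algorithm 1 satisfies the following.*

*(a) Without knowledge of $T$, $C_\mathrm{l}$ or $C_\mathrm{u}$, we have $R_T=O\big(\Phi(\min\{\Delta,1/C_\mathrm{l}\})\big)$. In particular,*

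$$R_T=O\Big(\frac1{C_\mathrm{l}}\sqrt{C_\mathrm{u}NMT}\Big)\quad\text{and}\quad R_T=O\left(\Big(\frac1\Delta+C_\mathrm{l}\Big)\frac{C_\mathrm{u}NM}{C_\mathrm{l}^2}\ln\Big(1+\sqrt{\tfrac{T}{C_\mathrm{u}NM}}\Big)\right).$$

*(b) If $C_\mathrm{l}$ is given, then $R_T=O(\Phi(\Delta))$.*

*(c) In both cases,*

$$R_T=O\left(M\sum_{i\notin A^*}\frac{v_i}{\Delta_i}\ln\Big(1+\frac{T\Delta_i^2}{G}\Big)+\frac G\Delta+\Phi(1/C_\mathrm{l})\right).$$

**Remark 4.2.** Ito et al. also give the per-task bound $O(M\sum_{i\notin A^*}\tilde C_i\ln T/\Delta_i+C_\mathrm{u}G\ln T)$, whose constants satisfy $\tilde C_i\ge v_i$. Part (c) improves the coefficient of $\ln T$, but it contains the horizon-free term $G/\Delta$. To improve their per-task bound term by term, run Algorithm 1 with $H_e=4^e$. Still without prior knowledge, this gives

$$R_T=O\Big(M\sum_{i\notin A^*}\frac{v_i\ln(2T)}{\Delta_i}+C_\mathrm{l}G\ln(2T)\Big).$$

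We will use the following values of $\Phi$. The second line uses $M\le N$.

$$\begin{aligned}\Phi(1/C_\mathrm{l})&=\frac{C_\mathrm{u}NM}{C_\mathrm{l}}\ln\Big(1+\sqrt{\tfrac T{C_\mathrm{u}NM}}\Big),\\ \Phi(M/C_\mathrm{l})&=\frac{C_\mathrm{u}N}{C_\mathrm{l}}\ln\Big(1+\sqrt{\tfrac{MT}{C_\mathrm{u}N}}\Big)\ge\Phi\big(\sqrt{NM}/C_\mathrm{l}\big)\ge\frac{C_\mathrm{u}M}{C_\mathrm{l}}\ln\Big(1+\sqrt{\tfrac T{C_\mathrm{u}}}\Big).\end{aligned}\tag{3}$$

Let $P$ be the number of rounds spent in Step 2. Let $W$ be the number of rounds spent waiting in Step 1 or at the start of a phase. All other rounds are working rounds. Put $X=\sum_sl_s\Delta_{A_s}$. Proposition 2.1, (3) and $T\ge C_\mathrm{u}$ give

$$R_T\le\mathbf E[X]+\frac M{C_\mathrm{l}}\mathbf E[W+P]+O(\Phi(M/C_\mathrm{l})).\tag{4}$$

The next lemma is the step that removes the additive term.

**Lemma 4.3.** *On every sample path, $\frac M{C_\mathrm{l}}W\le32\,\Phi(1/C_\mathrm{l})$. If $\Delta>1/C_\mathrm{l}$, then also $\frac M{C_\mathrm{l}}W\le\alpha X+32\,\Phi(\Delta)/\alpha$ for every $\alpha\in(0,1]$.*

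The cost of a cap that is too low is measured by $\Xi=\mathbf E\big[\sum_e2^e\sum_{i\in A^*}(q_i-Q_e)_+\big]$. The sum is over the epochs that contain a working round.

**Lemma 4.4.** *If $C_\mathrm{l}$ is given, then $P=\Xi=0$. Otherwise $\frac M{C_\mathrm{l}}\mathbf E[P]+\Xi=O(\Phi(1/C_\mathrm{l}))$.*

**Lemma 4.5.** *For $\gamma>0$, let $X_\gamma=\sum_sl_s\Delta_{A_s}\mathbf 1[\Delta_{A_s}\ge\gamma]$ and $\gamma_i=\max\{\gamma,\Delta_i\}$. Then*

$$\mathbf E[X_\gamma]=O\left(\frac G\gamma+M\sum_{i\notin A^*}\frac{v_i}{\gamma_i}\ln\Big(1+\frac{T\gamma_i^2}G\Big)+\Phi(M/C_\mathrm{l})+\frac M{C_\mathrm{l}}\mathbf E[W]+\Xi\right).$$

*Proof of Theorem 4.1.* We have $X=X_\Delta$. Part (c) therefore follows from (4), Lemmas 4.3 and 4.4, and Lemma 4.5 with $\gamma=\Delta$.

For (a) and (b), take $\gamma=\max\{\Delta,\sqrt{G/T}\}$. Then $G/\gamma\le\Phi(\gamma)/\ln2\le\Phi(\Delta)/\ln2$. The difference $X-X_\gamma$ is zero if $\gamma=\Delta$, and is at most $\gamma T=G/\gamma$ otherwise. Since $v_i\le V$ and $\ln(1+y^2)\le2\ln(1+y)$, the second term in Lemma 4.5 is at most $\sum_{i\notin A^*}2\Phi(\gamma_i)/N\le2\Phi(\Delta)$. Hence, for a universal constant $\kappa\ge1$,

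$$\mathbf E[X]\le\kappa\Big(\Phi(\Delta)+\frac M{C_\mathrm{l}}\mathbf E[W]+\Xi\Big).\tag{5}$$

Together with (4) and Lemmas 4.3 and 4.4, this proves (a). It also proves (b) when $\Delta\le1/C_\mathrm{l}$.

Finally, suppose that $C_\mathrm{l}$ is given and $\Delta>1/C_\mathrm{l}$. Insert the second bound of Lemma 4.3, with $\alpha=1/(2\kappa)$, into (5). Since $X$ is bounded, we may rearrange to get $\mathbf E[X]=O(\Phi(\Delta))$. The same lemma then gives $\frac M{C_\mathrm{l}}\mathbf E[W]=O(\Phi(\Delta))$, and (4) yields (b). □

### 4.1 Gap-Free Regret Bound

Any policy starts at most $M$ tasks in $C_\mathrm{l}$ consecutive rounds. Hence $R_T\le2MT/C_\mathrm{l}$ for $T\ge C_\mathrm{l}$. When $T\le C_\mathrm{u}$, this is at most $2\sqrt{GT}$. Combining this with Theorem 4.1, we obtain for every $T\ge C_\mathrm{l}$

$$R_T=O\Big(\frac1{C_\mathrm{l}}\min\big\{\sqrt{C_\mathrm{u}NMT},\,MT\big\}\Big).$$

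### 4.2 Regret Lower Bound

**Theorem 4.6.** *There are universal constants $\kappa_0,\kappa_1$ with the following property. Let $N\ge2M$, and consider any algorithm, possibly randomized and knowing all the parameters.*

*(a) If $T\ge\kappa_1C_\mathrm{u}$, some instance has $R_T=\Omega(\min\{\sqrt{GT},MT/C_\mathrm{l}\})$.*

*(b) Let $0<\delta\le M/(40C_\mathrm{l})$ and $T\ge\kappa_0G/\delta^2$. Suppose that one of the following holds:*

- *$M=1$;*
- *$C_\mathrm{l}=1$;*
- *$C_\mathrm{l}<C_\mathrm{u}$ and $\delta\le\delta_0$, where $\delta_0>0$ depends only on $C_\mathrm{l}$ and $C_\mathrm{u}$.*

*Then some instance with $\Delta\ge\delta$ has $R_T=\Omega(\Phi(\delta))$.*

The rate in (a) is that of [11, Theorem 4.5]. We include a proof because the reduction there treats the tasks of a perfectly correlated block as starting together. A player can instead stagger their starts and so obtain independent samples. For (a) we avoid this issue by using independent subproblems. For (b) we show that staggered tasks fall back into step unless the player keeps paying idle time.

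The next result shows that parts (a) and (b) of Theorem 4.1 must differ.

**Proposition 4.7.** *Suppose that an algorithm is not told $C_\mathrm{l}$ and satisfies $R_T\le\kappa\sqrt{GT}$ on all instances with $T\ge C_\mathrm{u}$. For $N\ge\max\{2M,16\}$, there are an instance and a horizon with $R_T\ge NM/8$, while $\Phi(1/C_\mathrm{l})=\Theta(NM)$ and $\Phi(\Delta)=\Theta(N\ln(2M))$. The implied constants depend only on $\kappa$.*

## 5 Related Work

The closest work is that of Ito et al. [11]. The model, the comparison with $Tq^*$, and the use of phases with an optimistic ratio index are theirs. Wei, Srivastava and Gupta [19] extend their algorithm to agents with unknown resource consumption. That extension retains the logarithmic factor, the additive term, and the inputs $C_\mathrm{l}$ and $C_\mathrm{u}$. We know of no earlier improvement of (1). Ratio indices for the case $M=1$ appear in [6, 10].

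For unit processing times, Kveton et al. [15] prove bounds of $O(NM\ln T/\Delta)$ and $O(\sqrt{NMT\ln T})$, and mirror descent attains $O(\sqrt{NMT})$ [2]. These algorithms may change their set in every round, which is costly in the present model. Ye et al. [20] adapt MOSS [1, 8] to cardinality constraints and obtain $O(\sqrt{NMT}\log M)$. Our separate treatment of under- and overestimation follows the MOSS analysis. Subtracting a share of the gap from each task's error is the reverse amortization of Wang and Chen [18]. The exponential inequality behind Lemma 3.1(a) is of the self-normalized type studied in [4, 9].

Infrequent updates in semi-bandits have been used to save oracle calls [14], and to handle costly, delayed replacements under a cardinality constraint [17]. The first condition in (2) is the familiar doubling rule (see, e.g., [12]). The second is inspired by the rent-or-buy principle [13]. The probes use multiplicative reweighting, as in covering algorithms [7]. Our lower-bound instances combine the blocks of [15] with the rare long executions of [11], whose argument draws on [3].

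## 6 Conclusion and limitation

The minimax regret of bandit task assignment is attainable with no prior information on the horizon or the processing times, and without aborting tasks. Some questions remain. When $M>1$ and $C_\mathrm{l}>1$, our gap-dependent lower bound covers neither large gaps nor the case $C_\mathrm{l}=C_\mathrm{u}$, and staggering may allow smaller regret there. We have not shown that a single choice of $H_e$ gives both the minimax rate and the bound of Remark 4.2. The memory of Algorithm 1 grows linearly in $T$, and we have not optimized constants.

## A Omitted Proofs

For each task $i$, list the pairs $(r_{ti},c_{ti})$ at the rounds $t\le T$ in which it is started, and continue the list with $t=T+1,T+2,\dots$. Whether $t$ is listed is decided before the draw of round $t$. By optional skipping, the list is i.i.d. We use it to define $\rho_{i,n},\tau_{i,n},\chi_{i,n}$ for all $n$. The upper bounds never use independence between tasks.

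**Lemma A.1.** *(i) For $y\ge0$, $\ \sum_{m\ge0}\min\{1,2^{-m}y\}\le4\ln(1+y)$.*

*(ii) For $x>0$, $\ \sum_{e:\,2^e\le T}\min\{\sqrt{G2^e},G/x\}\le8\Phi(x)$.*

*(iii) Let $a_1,\dots,a_J\ge0$ have sum $S$, and suppose that each is at least the sum of its predecessors. Then for $b>0$,*

$$\sum_j\min\{1,a_j/b\}\le4\ln(1+S/b)\le8\ln\big(1+\sqrt{S/b}\big).$$

*Proof.* We have $\ln(1+y)-\ln(1+y/2)\ge\frac{y/2}{1+y}\ge\frac14\min\{1,y\}$, so (i) follows by telescoping. For (ii), apply (i) with $y=x\sqrt{T/G}$ to the even and the odd values of $e$ separately. In (iii) the partial sums at least double at each step, so $a_{J-m}\le2^{-m}S$ and (i) applies. □

### A.1 Proof of Proposition 2.1

Let $a_{ti}$ indicate that task $i$ is started in round $t$. It is independent of $(r_{ti},c_{ti})$, so the expected reward of a policy is $\mathbf E[\sum_iq_i\sum_{t\le T}a_{ti}c_{ti}]$.

The expression inside the expectation equals $\sum_{t\le T}q(B_t)$ plus the contribution of running time after round $T$. That contribution lies in $[0,C_\mathrm{u}M/C_\mathrm{l}]$. Keeping $B_t=A^*$ is feasible, so the optimal value lies in $[Tq^*,Tq^*+C_\mathrm{u}M/C_\mathrm{l}]$. Subtracting proves the claim. □

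### A.2 Proof of Lemma 3.1

We drop the subscript $i$ and write $\beta(\tau)=32\ln(1+H/\tau)$ and $\beta_n=\beta(\tau_n)$. We use $n\le\tau_n/C_\mathrm{l}\le V\tau_n$ and $\chi_n\le C_\mathrm{u}\tau_n$.

**(a)** Put $S_n=q\tau_n-\rho_n$ and $\Sigma_n=n+q^2\chi_n\le2V\tau_n$. Every real $y$ satisfies $\exp(y-y_+^2/2)\le1+y+(-y)_+^2/2$. Apply this to $y=\lambda(qc-r)$ with $\lambda\ge0$. This variable has mean zero and lies in $[-\lambda,\lambda qc]$, so

$$\mathbf E\exp\big(\lambda(qc-r)-\lambda^2q^2c^2/2\big)\le1+\lambda^2/2\le e^{\lambda^2/2}.$$

Thus $\exp(\lambda S_n-\lambda^2\Sigma_n/2)$ is a supermartingale. For $y,b>0$, the maximal inequality with $\lambda=y/b$ gives

$$\Pr[\exists n:S_n\ge y,\ \Sigma_n\le b]\le e^{-y^2/(2b)}.\tag{6}$$

Suppose $u_n(H)<q-x$. Then $x<q$ and $\tau_n>\sqrt{\chi_n\beta_n}$. Rearranging the definition of $u_n$,

$$\begin{aligned}S_n&>x\tau_n+(q-x)\sqrt{\chi_n\beta_n}+\sqrt{n\beta_n}\\&\ge\frac{x\tau_n}2+\Big(q-\frac x2\Big)\sqrt{\chi_n\beta_n}+\sqrt{n\beta_n}\ \ge\ \frac12\Big(x\tau_n+\sqrt{\beta_n\Sigma_n}\Big).\end{aligned}$$

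For integers $k\in\mathbb Z$ and $m\ge0$, let $a=2^k\cdot32V/x^2$ and $b=2^{-m}\cdot4Va$. The cells $\{\tau_n\in[a,2a),\ \Sigma_n\in(b/2,b]\}$ cover all possible values. In a given cell, the last display implies $S_n\ge y:=\frac12(xa+\sqrt{\beta(2a)b/2})$. Moreover,

$$\frac{y^2}{2b}\ge\frac{x^2a^2}{8b}+\frac{\beta(2a)}{16}\ge2^{k+m}+2\ln\frac H{2a}.$$

By (6) and a union bound over the cells, the probability in (a) is at most

$$\Big(\frac{64V}{Hx^2}\Big)^2\sum_{m\ge0}\sum_{k\in\mathbb Z}4^ke^{-2^{k+m}}=\Big(\frac{64V}{Hx^2}\Big)^2\sum_{m\ge0}4^{-m}\sum_{j\in\mathbb Z}4^je^{-2^j}.$$

Both series converge.

**(b)** Put $\theta=q+x\le3/C_\mathrm{l}$ and $\Sigma'_n=n+\theta^2\chi_n\le10V\tau_n$. Since $\sqrt n+\theta\sqrt{\chi_n}\le\sqrt{2\Sigma'_n}$, we have $u_n(H)\le\theta$ whenever $\theta\tau_n-\rho_n\ge\sqrt{2\beta_n\Sigma'_n}$.

Now $\beta_n\le\beta(z)+32(\ln(z/\tau_n))_+$, and $\tau_n(\ln(z/\tau_n))_+\le(z-\tau_n)_+\le(z-1)_+$. Hence, for every $\lambda>0$,

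$$\sqrt{2\beta_n\Sigma'_n}\le\lambda\Sigma'_n+b,\qquad\text{where }b=\frac{\beta(z)}{2\lambda}+\sqrt{640V(z-1)_+}.$$

Let $Y_n=\theta\tau_n-\rho_n-\lambda\Sigma'_n$, and let $\nu$ be the first $n$ with $Y_n\ge b$. Then $\Lambda(x,H)\le\tau_\nu$.

Choose $\lambda=x/(2\omega)$, where $\omega=(1+\theta^2\mathbf E[c^2])/\bar c$. The increments of $Y$ are i.i.d. with mean $x\bar c/2$. Each is at most $\theta c-\lambda\theta^2c^2\le1/(4\lambda)$. Wald's identity gives

$$\frac x2\,\mathbf E[\tau_{\nu\wedge n}]=\mathbf E[Y_{\nu\wedge n}]\le b+\frac1{4\lambda}.$$

Letting $n\to\infty$,

$$\mathbf E[\Lambda(x,H)]\le\frac{\omega(2\beta(z)+1)}{x^2}+\frac{2\sqrt{640V(z-1)_+}}x.$$

Finally, $q\le1/\bar c$ and $\bar c^2\le\mathbf E[c^2]\le C_\mathrm{u}\bar c$ imply $\omega\le3v_i+2C_\mathrm{u}x^2$. □

### A.3 Proof of Lemma 3.2

**(a)** For $i\in A_s$ and a working round $t$, we have $z_i(t)=z_i(t_s)+t-t_s$. So the first alternative holds if $l_s-1\le\min_{i\in A_s}z_i(t_s)$.

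Otherwise $l_s\ge2$, and the first condition of (2) held after the penultimate working round. The second condition must then have failed. The sum of $g_t$ up to that round is therefore below $MQ_ew_s$, which also forces $w_s\ge1$. The last round adds at most $MQ_e\le MQ_ew_s$.

**(b)** Let $d_s=g_{t_s+l_s-1}/Q_e$. Since $g_t$ is nondecreasing within a phase, (2) gives $Mw_s\le l_sd_s$. Each index decreases by at most $Q_e$ in total during the epoch, and the phases are disjoint in time. Hence $\sum_sd_s\le N$.

**(c)** For each complete phase, fix a minimizer of $z_i(t_s)$ over $i\in A_s$ and call it the *leader*. Among complete phases with the same leader, each length $l_s$ is at least the sum of the earlier ones, by (2). All lengths together sum to at most $T$. Apply Lemma A.1(iii) to each of the $N$ possible leaders and use the concavity of the logarithm. For every $b>0$, this gives

$$|\{s\text{ complete}:l_s\ge b\}|\le4N\ln\Big(1+\frac T{Nb}\Big).\tag{7}$$

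Taking $b=1$ bounds the number of complete phases. There are at most $1+\log_2T$ incomplete phases, and at most $1+8N\ln(1+\sqrt T)$ probes. □

### A.4 Proof of Lemma 4.3

Charge $M/C_\mathrm{l}$ for each waiting round.

In epoch $e$, the wait in Step 1 and the wait of the incomplete phase each cost at most

$$\frac M{C_\mathrm{l}}\min\{2^e,C_\mathrm{u}\}\le\min\Big\{\sqrt{G2^e},\frac G{M/C_\mathrm{l}}\Big\}.$$

By Lemma A.1(ii), these waits cost at most $16\Phi(M/C_\mathrm{l})$ in total.

Let $\mathcal S$ be any set of complete phases from a single epoch. We have $w_s\le\sqrt{C_\mathrm{u}w_s}$. Lemma 3.2(b) and the Cauchy–Schwarz inequality give

$$\frac M{C_\mathrm{l}}\sum_{s\in\mathcal S}w_s\le\frac{\sqrt{C_\mathrm{u}M}}{C_\mathrm{l}}\sum_{s\in\mathcal S}\sqrt{l_sd_s}\le\sqrt{G\sum_{s\in\mathcal S}l_s}.\tag{8}$$

**First bound.** A complete phase with $l_s<C_\mathrm{u}M$ has $w_s\le C_\mathrm{u}d_s$. In epoch $e$, such phases therefore cost at most $C_\mathrm{u}NM/C_\mathrm{l}=GC_\mathrm{l}$. By (8), they also cost at most $\sqrt{G2^e}$. Lemma A.1(ii) bounds their total cost by $8\Phi(1/C_\mathrm{l})$.

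By (7), there are at most $8N\ln(1+\sqrt{T/(C_\mathrm{u}NM)})$ other complete phases. Each costs at most $C_\mathrm{u}M/C_\mathrm{l}$, so by (3) they also cost at most $8\Phi(1/C_\mathrm{l})$ in total. Adding the three contributions proves the first bound.

**Second bound.** Assume $\Delta>1/C_\mathrm{l}$. We claim that $A^*$ is the only maximal optimal set. Suppose $A'$ is another, and take $i\in A'\setminus A^*$. Since $q(A')=q^*\ge\Delta>q_i$, some $j\in A'\setminus\{i\}$ has $q_j>0$. Then $\Delta_i\le\Delta_{A'\setminus\{j\}}=q_j\le1/C_\mathrm{l}$, a contradiction.

Among complete phases with $A_s=A^*$, each length is at least the sum of the earlier ones, by (2). Also $w_s\le\min\{C_\mathrm{u},l_s\}$ by Lemma 3.2(b). By Lemma A.1(iii) with $b=C_\mathrm{u}$ and by (3), these phases cost at most $8\Phi(M/C_\mathrm{l})$.

Every other complete phase has gap at least $\Delta$. Let $T_e\le2^e$ be the total working length of these phases in epoch $e$, so that $\Delta\sum_eT_e\le X$. By (8), their cost in epoch $e$ is at most

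$$\sqrt{GT_e}\le\alpha\Delta T_e+\min\Big\{\sqrt{G2^e},\frac G{\alpha\Delta}\Big\}.$$

The sum over $e$ is at most $\alpha X+8\Phi(\alpha\Delta)\le\alpha X+8\Phi(\Delta)/\alpha$. Since $\Phi(M/C_\mathrm{l})\le\Phi(\Delta)$, the second bound follows. □

### A.5 Proof of Lemma 4.4

The first assertion holds because $q_i\le1/C_\mathrm{l}$. Suppose now that $C_\mathrm{l}$ is not given.

**Time spent probing.** Let $p_k\le C_\mathrm{u}$ be the duration of probe $k$. If probe $k+1$ starts by round $T$, then $\hat C\ge p_k$ at that moment. Hence $k<8N\ln(1+\sqrt{T/(p_kNM)})$.

Put $y=\sqrt{T/(C_\mathrm{u}NM)}$. For $0<x\le C_\mathrm{u}$, the number of probes other than the last with $p_k>x$ is thus at most

$$8N\ln\big(1+y\sqrt{C_\mathrm{u}/x}\big)\le8N\sqrt{C_\mathrm{u}/x}\,\ln(1+y).$$

Integrating over $x$ gives $P\le C_\mathrm{u}+16C_\mathrm{u}N\ln(1+y)$. By (3) and $T\ge C_\mathrm{u}$, we obtain $\frac M{C_\mathrm{l}}P=O(\Phi(1/C_\mathrm{l}))$.

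**Coverage.** Let $\eta_k=\max_{A\in\mathcal A}\sum_{i\in A}2^{-m_i(k)}$. This is deterministic and nonincreasing in $k$. For $j\le k$ we have $\sum_{i\in F_j}2^{-m_i(j-1)}=\eta_{j-1}\ge\eta_k$, and hence

$$1\le\sum_{i\in F_j}\min\{1,2^{-m_i(j-1)}/\eta_k\}.$$

Sum over $j\le k$, and apply Lemma A.1(i) to each task. This gives $k\le4N\ln(1+1/\eta_k)$.

Put $y_e=\sqrt{2^e/(C_\mathrm{u}NM)}$ and $k_e=\lceil8N\ln(1+y_e)\rceil$. It follows that $1/\eta_{k_e}\ge(1+y_e)^2-1\ge\max\{y_e,y_e^2\}$.

**The cap.** Since $\hat C\le C_\mathrm{u}$, at least $k_e$ probes are complete when $Q_e$ is set. If $q_i>Q_e$, then $\check C>2/q_i\ge2\bar c_i$ at that time. In that case the first $m_i(k_e)$ processing times of task $i$ all exceed $2\bar c_i$. The number $m_i(k_e)$ is deterministic, so Markov's inequality bounds the probability of this event by $2^{-m_i(k_e)}$. Therefore

$$\Xi\le\sum_e\frac{2^e\eta_{k_e}}{C_\mathrm{l}}\le\sum_e\min\{\sqrt{G2^e},GC_\mathrm{l}\}\le8\Phi(1/C_\mathrm{l}).\qquad\square$$

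### A.6 Proofs of Lemma 4.5 and Remark 4.2

Put $\epsilon=\gamma/(4M)$, $\epsilon_i=\gamma_i/(4M)$ and $D_{i,e}=(q_i-\inf_nu_{i,n}(H_e))_+$. Consider a phase $s$ of epoch $e$ with $\Delta_{A_s}\ge\gamma$. By the choice of $A_s$,

$$\Delta_{A_s}\le\sum_{i\in A^*\setminus A_s}(q_i-U_i(t_s))+\sum_{i\in A_s\setminus A^*}(U_i(t_s)-q_i).$$

Subtract $\epsilon$ from each term of the first sum, and $\epsilon_i$ from each term of the second. Since $\gamma_i\le\Delta_{A_s}$ for $i\in A_s$, this removes at most $\Delta_{A_s}/2$. Hence

$$\frac{\Delta_{A_s}}2\le\sum_{i\in A^*}(q_i-Q_e)_++\sum_{i\in A^*}(D_{i,e}-\epsilon)_++\sum_{i\in A_s\setminus A^*}(U_i(t_s)-q_i-\epsilon_i)_+.\tag{9}$$

We sum (9) over the working rounds of all such phases and take expectations. The first sum contributes at most $\Xi$.

**Second sum.** Integrating the tail bound of Lemma 3.1(a), capped at one, gives

$$\mathbf E[(D_{i,e}-\epsilon)_+]=O\Big(\min\Big\{\sqrt{V/H_e},\ \frac{V^2}{H_e^2\epsilon^3}\Big\}\Big).\tag{10}$$

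Multiply by $M2^e$ and substitute $H_e=M2^e/N$. Epoch $e$ then contributes $O(\min\{\sqrt{G2^e},G^2/(2^e\gamma^3)\})$. Splitting the epochs at $2^e=G/\gamma^2$ gives two geometric series, with total $O(G/\gamma)$.

**Third sum.** Let $H=MT/N$, so that $H\ge H_e$ in every epoch considered. Define the nonincreasing function

$$\bar U_i(z)=\min\Big\{2/C_\mathrm{l},\ \min_{n:\,\tau_{i,n}\le z}u_{i,n}(H)\Big\}.$$

Then $U_i(t)\le\bar U_i(z_i(t))$. Let $t$ be a working round of phase $s$ and let $i\in A_s$. Under the first alternative of Lemma 3.2(a), we have $U_i(t_s)\le\bar U_i(z_i(t)/2)$. Under the second, we use

$$U_i(t_s)\le\bar U_i(z_i(t)/2)+\big(U_i(t_s)-U_i(t)\big).$$

The bracketed terms are nonnegative, and their sum over the phase is at most $2MQ_ew_s\le4Mw_s/C_\mathrm{l}$.

The values $z_i(t)$ are distinct over the rounds in which task $i$ runs. So the third sum contributes at most

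$$\frac{4M}{C_\mathrm{l}}W+\sum_{i\notin A^*}\sum_{z=0}^\infty\big(\bar U_i(z/2)-q_i-\epsilon_i\big)_+\le\frac{4M}{C_\mathrm{l}}W+2\sum_{i\notin A^*}\int_{\epsilon_i}^{2/C_\mathrm{l}}\Lambda_i(x,H)\,dx.\tag{11}$$

The inequality holds because $\bar U_i(z/2)>q_i+x$ implies both $x<2/C_\mathrm{l}$ and $z<2\Lambda_i(x,H)$. The integral is read as zero if $\epsilon_i>2/C_\mathrm{l}$.

Apply Lemma 3.1(b) with $z=V/x^2$. Since $v_i+C_\mathrm{u}x^2\le5V$ and $x^2/V\le4/C_\mathrm{u}$,

$$\mathbf E[\Lambda_i(x,H)]=O\Big(\frac V{x^2}+\frac{v_i}{x^2}\ln\Big(1+\frac{Hx^2}V\Big)+C_\mathrm{u}\ln\Big(1+\frac{4H}{C_\mathrm{u}}\Big)\Big).$$

For $x\ge a>0$ and $h>0$, we have $\ln(1+hx^2)\le\ln(1+ha^2)+2\ln(x/a)$. Hence $\int_a^\infty x^{-2}\ln(1+hx^2)\,dx\le(2+\ln(1+ha^2))/a$. The expectation of the $i$-th integral in (11) is therefore

$$O\Big(\frac{MV}\gamma+\frac{Mv_i}{\gamma_i}\ln\Big(1+\frac{T\gamma_i^2}G\Big)+\frac{C_\mathrm{u}}{C_\mathrm{l}}\ln\Big(1+\frac{4MT}{C_\mathrm{u}N}\Big)\Big).$$

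Summed over $i$, the first terms give at most $G/\gamma$, and the last terms give at most $4\Phi(M/C_\mathrm{l})$ by (3). This proves Lemma 4.5.

**Remark 4.2.** The proofs of Lemmas 3.2, 4.3 and 4.4 do not use the value of $H_e$. Take $H_e=4^e$ and $\gamma=\Delta$. By the first bound in (10), the second sum of (9) contributes $O(M\sqrt V)=O(C_\mathrm{l}G)$ per epoch. Inequality (11) holds with $H=T^2$. Lemma 3.1(b) with $z=1$ bounds the expectation of its $i$-th integral by $O((Mv_i/\Delta_i+C_\mathrm{u}/C_\mathrm{l})\ln(2T))$. The remark now follows from (4) and $\Phi(1/C_\mathrm{l})\le C_\mathrm{l}G\ln(2T)$. □

### A.7 Proof of Theorem 4.6

**A family of distributions.** For $x\in[0,1]$, define a law $\mu_x$ of $(r,c)$ as follows.

- If $C_\mathrm{u}\le4C_\mathrm{l}$, let $c$ be uniform on $\{C_\mathrm{l},\min\{C_\mathrm{l}+1,C_\mathrm{u}\}\}$. Let $r$ be an independent Bernoulli variable with mean $(1+x)/3$.
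- If $C_\mathrm{u}>4C_\mathrm{l}$, let $r=1$. Let $c=C_\mathrm{u}$ with probability $(2-x)C_\mathrm{l}/C_\mathrm{u}\le1/2$, and otherwise let $c$ be uniform on $\{C_\mathrm{l},C_\mathrm{l}+1\}$.

Let $f(x)=\bar r/\bar c$ under $\mu_x$. In the first case $\bar c\le1.5C_\mathrm{l}$. In the second, $\bar c\le3.5C_\mathrm{l}$ and $d\bar c/dx\le-\frac58C_\mathrm{l}$. The divergence between Bernoulli laws with means $p$ and $p'$ is at most $(p-p')^2/(p'(1-p'))$. In both cases we obtain

$$f\ge\frac1{5C_\mathrm{l}},\qquad f'\ge\frac1{20C_\mathrm{l}},\qquad\mathrm{KL}(\mu_0,\mu_x)\le\frac{2x^2C_\mathrm{l}}{C_\mathrm{u}}.\tag{12}$$

If $C_\mathrm{l}<C_\mathrm{u}$, each of the values $C_\mathrm{l}$ and $C_\mathrm{l}+1$ has probability at least $1/4$.

**Instances for (b).** Take $K=\lfloor N/M\rfloor\ge2$ disjoint blocks of $M$ tasks, and let $\mathcal A$ consist of the subsets of blocks. In each round, all tasks of a block share one pair $(r,c)$, and different blocks are independent.

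Put $x=20C_\mathrm{l}\delta/M\le1/2$. In instance 1, block 1 has law $\mu_x$ and the other blocks have law $\mu_0$. Instance $k\ge2$ differs only in that block $k$ has law $\mu_{2x}$. By (12), all these instances have $\Delta\ge\delta$. Let $\bar L=\max_k\mathbf E_k[L]$.

Let $n_k$ be the number of rounds in which some task of block $k$ is started. We claim that

$$\sum_{k\ge2}\mathbf E_1[n_k]\le\frac{2\bar L}{C_\mathrm{l}\delta}+1.\tag{13}$$

**Proof of (13).** Call a round a *full start* if $M$ tasks are started in it, and a *partial start* if between $1$ and $M-1$ are. Call it *deficient* if $|B_t|<M$.

In instance 1, every full start outside block 1, except possibly the last, adds at least $C_\mathrm{l}\delta$ to $L$. It therefore suffices to bound the expected number of partial starts outside block 1 by $\bar L/(C_\mathrm{l}\delta)$. If $M=1$, there are none. If $C_\mathrm{l}=1$, each of them adds at least $\delta$ to $L$, which gives the bound.

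Suppose now that $C_\mathrm{l}<C_\mathrm{u}$. The *tail* of a deficient round is the maximal run of rounds immediately after it that are neither deficient nor full starts. A round that begins with no task in progress is deficient or a full start. After a full start, nothing can be started until all $M$ tasks finish together, and the round in which they finish begins with no task in progress. Hence every partial start is deficient or lies in a tail.

Put $J=C_\mathrm{u}+2C_\mathrm{l}^2$. We show that, given the past before a round $t$, a tail in progress ends within $J$ rounds with probability at least $4^{-J}$.

If no task is in progress at the beginning of round $t$, the tail ends at once. Otherwise the tasks in progress determine a block. As long as the tail lasts, all tasks of that block run, so each is restarted upon completion. With probability at least $4^{-J}$, the block's processing time in every round $t'\in[t,t+J)$ equals $C_\mathrm{l}$ when $C_\mathrm{l}$ divides $t'$, and equals $C_\mathrm{l}+1$ otherwise.

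Suppose that this event occurs and the tail contains all these rounds. Each task of the block starts at some round in $[t,t+C_\mathrm{u})$. Its start time modulo $C_\mathrm{l}$ then increases by one with each execution until it reaches zero. This takes at most $(C_\mathrm{l}-1)(C_\mathrm{l}+1)$ rounds. From then on, the task starts at every multiple of $C_\mathrm{l}$. Thus a full start occurs before round $t+J$, a contradiction.

Each tail therefore has conditional expected length at most $J4^J$. By (12), each deficient round adds at least $q^*/M\ge1/(5C_\mathrm{l})$ to $L$. So the expected number of partial starts is at most $5C_\mathrm{l}(1+J4^J)\bar L$. This proves (13) with $\delta_0=1/(5C_\mathrm{l}^2(1+J4^J))$.

**Conclusion of (b).** Put $y=\bar L\delta/G$. Since $K-1\ge N/(3M)$, (13) gives some $k\ge2$ with $\mathbf E_1[n_k]\le6M\bar L/(NC_\mathrm{l}\delta)+1$.

Let $\mathbb P_1$ and $\mathbb P_k$ be the laws, in the two instances, of the record of all starts up to round $T$ and their outcomes. The chain rule for divergence and (12) give

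$$\mathrm{KL}(\mathbb P_1,\mathbb P_k)=\mathbf E_1[n_k]\,\mathrm{KL}(\mu_0,\mu_{2x})\le19200y+2.$$

Let $\mathcal E$ be the event that tasks of block 1 run in at least $T/2$ of the first $T$ rounds. We have $L\ge T\delta/2$ on $\mathcal E^c$ in instance 1, and on $\mathcal E$ in instance $k$. The Bretagnolle–Huber inequality ([5]; see [16, Theorem 14.2]) states that $\mathbb P_1(\mathcal E^c)+\mathbb P_k(\mathcal E)\ge\frac12e^{-\mathrm{KL}(\mathbb P_1,\mathbb P_k)}$. Hence

$$e^y\ge y\ge\frac{T\delta^2}{8G}e^{-19200y-2}.$$

If $\kappa_0$ is large enough, this implies $y-1=\Omega(\ln(T\delta^2/G))$. Since $C_\mathrm{u}M/C_\mathrm{l}\le G/\delta$, Proposition 2.1 gives $R_T\ge(y-1)G/\delta=\Omega(\Phi(\delta))$ on one of the instances.

**Proof of (a).** Let $\kappa_1=3200\kappa_0$ and

$$K'=\min\big\{\lfloor N/M\rfloor,\ \lfloor T/(1600\kappa_0C_\mathrm{u})\rfloor\big\}\ge2.$$

Apply the construction of (b) to $K'$ tasks, of which one may run at a time, with $\delta=\sqrt{\kappa_0VK'/T}\le1/(40C_\mathrm{l})$. Every randomized policy then has regret $\Omega(\sqrt{VK'T})$ on one of $K'$ fixed instances. The outcomes have finite support, so there are finitely many deterministic policies. By the minimax theorem, some prior on these instances forces the same expected regret on every policy.

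Now take $M$ disjoint copies of this problem, allowing one running task in each. Let their instances be drawn independently from the prior, and let their outcomes be independent. Restricted to one copy, any algorithm is a randomized policy for that copy, since the other copies supply only independent randomness. The optimal value is at least the sum of the optimal values of the copies. The expected regret is therefore

$$\Omega\big(M\sqrt{VK'T}\big)=\Omega\big(\min\{\sqrt{GT},MT/C_\mathrm{l}\}\big).\qquad\square$$

### A.8 Proof of Proposition 4.7

Let $\mathcal A$ consist of all singletons and all subsets of one block of $M$ tasks. In the base instance, every processing time is $2M$. The reward is $1$ on the block and $0$ elsewhere. Here $C_\mathrm{l}=C_\mathrm{u}=2M$, $\Delta=1/2$ and $G=N/2$. Let $T=\kappa'NM^2$ for an integer $\kappa'$ chosen below. The stated values of $\Phi$ follow by substitution.

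For a task $j$ outside the block, let $p_j$ be the probability that it is not started by round $T$. Change task $j$ alone, so that $r=c=1$. This does not change $p_j$, because the algorithm sees no difference until it starts $j$. The new instance has $C_\mathrm{l}=1$, $q^*=1$ and $G=2NM^2$. Proposition 2.1 and the assumed regret bound give

$$p_jT/2\le\kappa M\sqrt{2NT}+2M^2.$$

So $p_j\le1/2$ if $\kappa'$ is large enough in terms of $\kappa$.

In the base instance, each execution outside the block, except possibly the last, adds $M$ to $L$. Applying Proposition 2.1 again,

$$R_T\ge M\Big(\frac{N-M}2-1\Big)-M\ge\frac{NM}8.\qquad\square$$
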